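\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}^{m,d}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{A short proof of the minimax upper bound for double sparse iterative hard thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the main theorem of Zhang, Li, Liu and Yin on double sparse linear regression. The theorem states that double sparse iterative hard thresholding makes few false discoveries at every step and reaches the minimax estimation rate geometrically fast. The original proof treats the false discoveries inside and outside the true groups separately, by contradiction and a case analysis. We work with one family of supports, in which the true groups are not counted, and control all false discoveries by reading the coordinates once, group by group. The same argument halves the bound on the total number of false discoveries, lowers the error constant by a third, and needs a weaker restricted isometry condition.
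\end{abstract}

\section{Introduction}

Covariates in high-dimensional regression often come in groups, of which only a few matter, and only through a few of their members. Suppose that we observe
\[
y=X\beta^*+\xi ,
\]
with a fixed design $X\in\mathbb{R}^{n\times p}$ and an unknown $\beta^*\in\mathbb{R}^p$. The noise is sub-Gaussian with parameter $\sigma^2>0$, that is, $\E e^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|_2^2/2}$ for all $u\in\mathbb{R}^n$. The $p$ coordinates are partitioned into groups $G_1,\dots,G_m$, the largest of which has size $d$.

\begin{definition}[Double sparsity]
Let $\cS(s,s_0)$ be the family of sets of coordinates that meet at most $s$ groups and have at most $ss_0$ elements. A vector is $(s,s_0)$-sparse if its support belongs to $\cS(s,s_0)$.
\end{definition}

To estimate an $(s,s_0)$-sparse $\beta^*$, \citet{zhang2024} introduced the double sparse iterative hard thresholding (DSIHT) algorithm studied here. Their main result, Theorem~1 of that paper, bounds the false discoveries and the estimation error of every iterate. Our purpose is to prove it more simply.

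\subsection{Related Work}

\citet{cai2022} proved minimax lower bounds for this model and analyzed the sparse group Lasso. \citet{li2022} obtained the optimal rate with a thresholding operator that depends on both $s$ and $s_0$.

Classical iterative hard thresholding \citep{blumensath2009} and the hierarchical method of \citet{roth2016} keep a prescribed number of coordinates, so their iterates are sparse by construction. In that setting it is standard to bound the error after thresholding by the largest Euclidean norm, over small sets, of the error before thresholding; see, for example, \citet[Lemma~A.1]{chen2026}. When the threshold is prescribed instead, the sparsity of the iterates has to be proved. \citet{ndaoud2020} did so for element-wise sparsity, with geometrically decreasing thresholds and an induction that keeps the error proportional to the current threshold.

\citet{zhang2024} carried this induction over to double sparsity. Their Remark~3 points out the obstacle: a false discovery inside a true group uses up a whole group, although it may carry the energy of just one coordinate. They therefore split the false discoveries into two sets and bound each by contradiction. The subset that gives the contradiction is extracted by a two-case analysis, according to whether there are too many entries or too many groups. A third step bounds the error on the true support and off it. \citet{liu2025} later gave a variant that allows any isometry constant below one. It requires a larger final threshold, so it does not contain the original theorem.

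\subsection{Main Results and Contributions}

The contributions of this paper are the following.
\begin{itemize}
\item We remove the splitting, the case analysis and the arguments by contradiction. The obstacle above disappears once the true groups are left out of the group count. A single pass through the coordinates then gives both sparsity bounds, and a single triangle inequality gives the error bound (Lemma~\ref{lem:threshold}). Each iteration of the algorithm requires checking only one inequality.

\item We bound the noise by a direct moment computation (Lemma~\ref{lem:noise}). The original argument invokes a tail inequality for quadratic forms and takes the quantity $\Delta$ defined below to be large. Ours needs neither, and its constants are explicit.

\item We obtain a stronger statement (Theorem~\ref{thm:main}). There are at most $ss_0$ false discoveries in total instead of $2ss_0$. The error constant is $1+\sqrt2$ instead of $\frac32(1+\sqrt2)$. Restricted isometry is needed on $3ss_0$ coordinates instead of $5ss_0$.
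\end{itemize}

Several ingredients are borrowed. The decomposition \eqref{eq:H} and the induction along the thresholds are due to \citet{ndaoud2020}. Counting selected entries and groups by their energy, and the bound \eqref{eq:erased}, come from that paper and from \citet{zhang2024}. The averaging over an auxiliary Gaussian vector in Lemma~\ref{lem:noise} is the device used by \citet{hsu2012}. Everything we use is proved below.

\subsection{Organization}

Section~\ref{sec:analysis} recalls the algorithm and states two lemmas and the theorem. Section~\ref{sec:conclusion} concludes, and the Appendix contains the proofs.

\subsection{Notations}

Throughout, $s\le m$ and $s_0\le d$, and the cardinalities $s$ and $ss_0$ are positive integers. We put
\[
k:=ss_0,\qquad \Delta:=\log\frac{ed}{s_0}+\frac1{s_0}\log\frac{em}{s}.
\]
We write $[i]=\{1,\dots,i\}$, with $[0]=\emptyset$, and use $\vee$ and $\wedge$ for maximum and minimum. The coordinates are numbered so that each group is an interval of $[p]$. For $x\in\mathbb{R}^p$ and $A\subseteq[p]$, the vector $x_A\in\mathbb{R}^p$ equals $x$ on $A$ and zero elsewhere.

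The vector $\beta^*$ is fixed and $(s,s_0)$-sparse, with support $S^*$. A group is \emph{true} if it meets $S^*$ and \emph{false} otherwise. The union of the true groups is $S_{G^*}$.

\section{Analysis of the minimax upper bound}\label{sec:analysis}

\subsection{The thresholding operator and the iteration}

For $\lambda>0$, the operator $\cT_{\lambda,s_0}$ of \citet{zhang2024} acts on a vector in two steps.

\medskip
\noindent\textbf{Step 1 (entries).} Erase every entry of absolute value less than $\lambda$.

\noindent\textbf{Step 2 (groups).} Erase every group whose remaining entries have sum of squares less than $s_0\lambda^2$.
\medskip

\noindent Given $\lambda_0>\lambda_\infty>0$ and $0<\kappa<1$, set $\lambda_t=\kappa^t\lambda_0\vee\lambda_\infty$. Starting from $\beta^0=0$, DSIHT computes
\begin{equation}\label{eq:iter}
H^{t+1}=\beta^t+\frac1nX^\top(y-X\beta^t),\qquad
\beta^{t+1}=\cT_{\lambda_{t+1},s_0}(H^{t+1}).
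\end{equation}
The support of $\beta^t$ is denoted by $S^t$.

\subsection{Analysis of one iteration}

With $\Phi:=\frac1nX^\top X-\mathbb{I}_p$ and $\Xi:=\frac1nX^\top\xi$, the error before thresholding is
\begin{equation}\label{eq:H}
H^{t+1}-\beta^*=\Phi(\beta^*-\beta^t)+\Xi .
\end{equation}
The first term is handled by the double sparse restricted isometry property.

\begin{assumption}[DSRIP condition]
The design satisfies $\mathrm{DSRIP}(s,s_0,\delta)$ if
\[
(1-\delta)\|v\|_2^2\le \tfrac1n\|Xv\|_2^2\le(1+\delta)\|v\|_2^2
\]
for every $(s,s_0)$-sparse $v$. Equivalently, the principal submatrix $\Phi_{UU}$ has spectral norm at most $\delta$ for every $U\in\cS(s,s_0)$.
\end{assumption}

We measure \eqref{eq:H} in the following norm.

\begin{definition}[Admissible sets]
A set $A\subseteq[p]$ is admissible if $|A\setminus S^*|\le k$ and $A$ meets at most $s$ false groups. Let $\cA$ be the family of admissible sets, and let
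\[
\|x\|_{\cA}:=\max_{A\in\cA}\|x_A\|_2 .
\]
\end{definition}

The first lemma says that the noise is small in this norm.

\begin{lemma}\label{lem:noise}
Let $X$ satisfy $\mathrm{DSRIP}(2s,s_0,\delta)$ with $\delta\le0.11$. Then, with probability at least $1-e^{-k\Delta/50}$,
\[
\|\Xi\|_{\cA}\le\frac83\,\sigma\sqrt{\frac{k\Delta}{n}} .
\]
\end{lemma}

The second lemma is deterministic and contains all that we need about the operator.

\begin{lemma}\label{lem:threshold}
If $h\in\mathbb{R}^p$ satisfies $\|h-\beta^*\|_{\cA}<\sqrt k\,\lambda$, then the support of $\cT_{\lambda,s_0}(h)$ is admissible and
\[
\|\cT_{\lambda,s_0}(h)-\beta^*\|_2\le(1+\sqrt2)\sqrt k\,\lambda .
\]
\end{lemma}

The idea is to read the false discoveries from left to right. While the set read so far is admissible, its energy is below $k\lambda^2$. It then contains fewer than $k$ entries and fewer than $s$ completed false groups, so there is room for the next entry.

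\subsection{Upper bound for estimation error}

\begin{theorem}\label{thm:main}
Let $\beta^*$ be $(s,s_0)$-sparse and let $X$ satisfy $\mathrm{DSRIP}(3s,s_0,\delta)$. Suppose that
\begin{equation}\label{eq:hyp}
\delta<0.11\wedge\kappa^{10},\qquad
\|\beta^*\|_2\le\sqrt{ss_0}\,\lambda_0,\qquad
\lambda_\infty\ge4\sigma\sqrt{\Delta/n}.
\end{equation}
Then, with probability at least $1-e^{-ss_0\Delta/50}$, the iterates \eqref{eq:iter} satisfy, for all $t\ge0$:
\begin{itemize}
\item[(i)] $|S^t\setminus S^*|\le ss_0$;
\item[(ii)] $S^t$ meets at most $s$ false groups;
\item[(iii)] $\|\beta^t-\beta^*\|_2\le(1+\sqrt2)\sqrt{ss_0}\,\lambda_t$.
\end{itemize}
\end{theorem}

The original theorem follows at once, with $1/50$ as its unspecified constant.

\begin{corollary}[{\citealp[Theorem~1]{zhang2024}}]\label{cor:original}
Let $\beta^*$ be $(s,s_0)$-sparse, let $X$ satisfy $\mathrm{DSRIP}(3s,\frac53s_0,\delta)$, and suppose that \eqref{eq:hyp} holds. Then, with probability at least $1-\exp\{-\frac1{50}(ss_0\log\frac{ed}{s_0}+s\log\frac{em}{s})\}$, for all $t\ge0$,
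\begin{gather*}
S_{G^*}\cap S^t\cap(S^*)^c\in\cS(s,s_0),\qquad
S_{G^*}^c\cap S^t\in\cS(s,s_0),\\
\|\beta^t-\beta^*\|_2\le\tfrac32(1+\sqrt2)\sqrt{ss_0}\,\lambda_t .
\end{gather*}
\end{corollary}

For $\lambda_\infty=4\sigma\sqrt{\Delta/n}$ and $t\ge\log(\lambda_0/\lambda_\infty)/\log(1/\kappa)$, part (iii) of Theorem~\ref{thm:main} gives
\[
\|\beta^t-\beta^*\|_2\le10\sqrt{\frac{\sigma^2}{n}\Big(ss_0\log\frac{ed}{s_0}+s\log\frac{em}{s}\Big)} .
\]
This is the order of the minimax lower bound \citep{cai2022,zhang2024}.

\begin{remark}
The proof uses the schedule only through $\lambda_{t+1}\ge\kappa\lambda_t\vee\lambda_\infty$, and the event in Lemma~\ref{lem:noise} does not involve the thresholds. Theorem~\ref{thm:main} therefore holds for every sequence with this property, even one chosen from the data.
\end{remark}

\begin{remark}
The indexing in \eqref{eq:iter} is that of the defining recursion and of the proof in \citet{zhang2024}. Their pseudocode lags by one step, producing $\beta^{t+1}$ with the threshold $\lambda_t$. The previous remark, applied to $\lambda_0,\lambda_0,\lambda_1,\dots$, covers this version too, with $\lambda_t$ in the error bound read as the threshold that produced $\beta^t$. That reading is necessary. If $\Phi=0$, $\xi=0$ and $\beta^*$ has $k$ entries equal to $0.99\lambda_0$, the pseudocode gives $\beta^1=0$, whose error exceeds $\frac32(1+\sqrt2)\sqrt k\,\kappa\lambda_0$ for $\kappa\le1/4$.
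\end{remark}

\section{Conclusion}\label{sec:conclusion}

In this work, we have reduced the false discovery and error bounds for DSIHT to the single inequality $\|H^t-\beta^*\|_{\cA}<\sqrt{ss_0}\,\lambda_t$. The optimization error takes less than one third of the right-hand side, and the noise at most two thirds. We have not revisited the adaptive tuning and the beta-min results that \citet{zhang2024} build on their theorem. It would be interesting to see whether admissible sets shorten those arguments as well.

\appendix
\section*{Appendix: Proofs of main results}

\subsection*{Proof of Lemma~\ref{lem:noise}}

We take a union bound over slightly enlarged sets. Fix $S^\circ$ with $S^*\subseteq S^\circ\subseteq S_{G^*}$ and $|S^\circ|=k\wedge|S_{G^*}|$, so that $|S_{G^*}\setminus S^\circ|\le sd-k$. Let $\cB=\{A\cup S^\circ:A\in\cA\}$, a subfamily of $\cS(2s,s_0)$. Every member of $\cB$ is obtained by choosing $s$ groups and adding to $S^\circ$ at most $k$ coordinates from these groups and $S_{G^*}\setminus S^\circ$, a pool of size at most $2sd-k$. Put $r=d/s_0$. Since $\sum_{l\le k}\binom Nl\le(eN/k)^k$ for $N\ge k$, and $2r-1\le r^2$,
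\[
|\cB|\le\Big(\frac{em}{s}\Big)^s\big(e(2r-1)\big)^k\le\Big(\frac{em}{s}\Big)^s(er^2)^k\le e^{2k\Delta-k}.
\]

Let $Z=X^\top\xi/(\sigma\sqrt{n(1+\delta)})$ and $B\in\cB$. By sub-Gaussianity and DSRIP, $\E e^{\langle v,Z\rangle}\le e^{\|v\|_2^2/2}$ for all $v$ supported on $B$. Take $\theta=1-1/e$ and an independent $g\sim\mathcal N(0,\mathbb I_p)$. Integrating in the two possible orders gives
\[
\E e^{\theta\|Z_B\|_2^2/2}=\E e^{\sqrt\theta\langle g_B,Z\rangle}\le\E e^{\theta\|g_B\|_2^2/2}=(1-\theta)^{-|B|/2}\le e^k .
\]
As $3.2\,\theta>2.02$, Markov's inequality and the union bound yield
\[
P\big(\|Z\|_{\cA}^2>6.4\,k\Delta\big)\le|\cB|\,e^{k-3.2\,\theta k\Delta}\le e^{-k\Delta/50}.
\]
The lemma follows because $\|\Xi\|_{\cA}^2=(1+\delta)\sigma^2\|Z\|_{\cA}^2/n$ and $1.11\times6.4<(8/3)^2$. \qed

\subsection*{Proof of Lemma~\ref{lem:threshold}}

Let $S$ be the support of $\cT_{\lambda,s_0}(h)$, so that $\cT_{\lambda,s_0}(h)=h_S$. By the definition of the operator,
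\begin{equation}\label{eq:kept}
h_i^2\ge\lambda^2\ \text{ if } i\in S,\qquad
\|h_{S\cap G_j}\|_2^2\ge s_0\lambda^2\ \text{ if } S\cap G_j\ne\emptyset .
\end{equation}
We show by induction on $i$ that $F_i:=(S\setminus S^*)\cap[i]$ is admissible, starting from $F_0=\emptyset$. If $F_{i-1}$ is admissible, then, since $\beta^*$ vanishes on it,
\[
\|h_{F_{i-1}}\|_2^2\le\|h-\beta^*\|_{\cA}^2<k\lambda^2=s\cdot s_0\lambda^2 .
\]
By \eqref{eq:kept}, $F_{i-1}$ has at most $k-1$ elements and meets at most $s-1$ of the false groups contained in $[i-1]$. The only other false group that $F_i$ can meet is the group of $i$. Hence $F_i$ is admissible. Taking $i=p$ shows that $S$ and $S\cup S^*$ are admissible.

For the error, write
\[
h_S-\beta^*=(h-\beta^*)_{S\cup S^*}-h_{S^*\setminus S}.
\]
The first term has norm less than $\sqrt k\,\lambda$, because $S\cup S^*$ is admissible. On $S^*$, Step~1 erases at most $k$ entries, each of square less than $\lambda^2$, and Step~2 erases a sum of squares less than $s_0\lambda^2$ from each of at most $s$ groups. Thus
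\begin{equation}\label{eq:erased}
\|h_{S^*\setminus S}\|_2^2\le2k\lambda^2,
\end{equation}
and the triangle inequality finishes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

We work on the event of Lemma~\ref{lem:noise}, where $\|\Xi\|_{\cA}\le\frac23\sqrt k\,\lambda_\infty$. By \eqref{eq:hyp}, $\delta=\delta^{0.9}\delta^{0.1}<0.11^{0.9}\kappa<0.138\,\kappa$, so $(1+\sqrt2)\delta<\kappa/3$.

Claims (i) and (ii) say that $S^t$ is admissible. All three claims hold for $t=0$; suppose that they hold for some $t$. For each $A\in\cA$, the set $U=A\cup S^t\cup S^*$ belongs to $\cS(3s,s_0)$ and contains the support of $\beta^*-\beta^t$. Therefore $\|(\Phi(\beta^*-\beta^t))_A\|_2\le\delta\|\beta^t-\beta^*\|_2$, and \eqref{eq:H} gives
\[
\|H^{t+1}-\beta^*\|_{\cA}\le\delta\|\beta^t-\beta^*\|_2+\|\Xi\|_{\cA}
<\sqrt k\Big(\frac13\kappa\lambda_t+\frac23\lambda_\infty\Big)\le\sqrt k\,\lambda_{t+1}.
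\]
Lemma~\ref{lem:threshold}, with $h=H^{t+1}$ and $\lambda=\lambda_{t+1}$, gives the three claims for $t+1$. \qed

\subsection*{Proof of Corollary~\ref{cor:original}}

Since $\cS(3s,s_0)\subseteq\cS(3s,\frac53s_0)$, Theorem~\ref{thm:main} applies. The two sets in the corollary lie in $S^t\setminus S^*$, so each has at most $ss_0$ elements by (i). The first meets only true groups, of which there are at most $s$. The second meets at most $s$ groups by (ii). The error bound follows from (iii). \qed

\end{document}
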